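# How Much Can Shared Path Protection Save?

Claude

*Autonomous unpublished manuscript*

Communication networks share backup capacity between connections because dedicated 1+1 protection is expensive. In this article we ask how large the saving can be for a given demand matrix. We consider single link failures in networks without capacity bounds, with linear costs that are equal in the two directions of a link. For the uniform demand matrix, and for every symmetric gravity matrix, we prove that 1+1 protection costs at most 5 times as much as complete rerouting, on every network. The factor cannot be lowered below 4. If all demands have a common end node, the worst-case factor is exactly 4 against complete rerouting and exactly 2 against failure independent path protection. For an arbitrary demand matrix on $n$ nodes, the largest factor over all networks lies between $R/4$ and $O(R\log n\log\log n)$, where $R$ is a cut parameter of the matrix alone. The upper bound cannot be improved beyond $O(R\log n)$.

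Keywords: failure independent path protection; 1+1 protection; complete rerouting; worst-case analysis

## 1. INTRODUCTION

A network operator who must protect traffic against cable breaks has to choose between simplicity and capacity. The simplest method is 1+1 protection, in which each connection owns two disjoint paths. In Failure Independent Path Protection (FIPP) the second path is only activated when the first one breaks, so that connections can share their backup capacity. Complete Rerouting (CR) [14] allows all traffic to be routed anew after a failure, and its cost is a lower bound for every rerouting method.

These methods are usually compared by experiment [8]. Stidsen, Petersen, Spoorendonk, Zachariasen, and Rasmussen [15] solve an LP relaxation of FIPP on eight networks, with one unit of demand for each node pair, and find it within a few percent of CR. The computation involves a strongly $\mathcal{NP}$-hard subproblem. They also point out that the cost will rise when a demand may not be split over several path pairs.

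In such an experiment the demand matrix is held fixed while the network varies. This suggests a question that we have not found in the literature: *Given the demand matrix, how much can sharing save on the network that favors it most?*

For some matrices the saving is very large. Consider a ring with $n$ nodes and unit costs, where each node sends one unit to its clockwise neighbor. Here 1+1 protection costs $n^2$, whereas FIPP costs at most $2n$.

We show that nothing of this kind can happen with the demand matrix of [15]. On every network with symmetric linear costs, 1+1 protection is then within a factor of 5 of CR. Choosing a cheapest pair of disjoint paths for each demand separately is therefore a 5-approximation algorithm for nonbifurcated FIPP with this matrix. The same factor bounds the gap between nonbifurcated FIPP and the LP of [15]. We also determine the exact factors for demands with a common end node, and we answer the question for every demand matrix up to a nearly logarithmic factor. Table 1 collects the results.

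TABLE 1. Supremum of the cost ratios, for single link failures and symmetric linear costs.

| Demands | 1+1 / CR | 1+1 / FIPP |
|---|---|---|
| Hub | $4$ | $2$ |
| Uniform, or symmetric gravity | in $[4,5]$ | in $[3,5]$ |
| General gravity | in $[4,8]$ | in $[3,8]$ |
| Any fixed matrix on $n$ nodes | from $R/4$ to $O(R\log n\log\log n)$ | same range |

The article is organized as follows. Section 2 defines the costs, the demand classes and the parameter $R$, and discusses earlier work. In Section 3 we relate disjoint paths to packings of cuts and treat hub demands. Section 4 deals with uniform and gravity demands, and Section 5 with arbitrary demands. The networks that give the lower bounds are constructed in Section 6. Sections 7 and 8 contain open problems and conclusions.

## 2. PROTECTION METHODS AND DEMAND MATRICES

A network is a 2-edge-connected graph $G=(V,E)$ with $n$ nodes, in which parallel links are allowed. Each link $e$ consists of two opposite arcs, which fail together. A unit of capacity on either arc costs $c_e\ge 0$. Demand $k\in K$ has an origin $o_k$, a destination $d_k\neq o_k$ and a volume $\rho_k>0$.

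We write $\mathrm{dist}(u,v)$ for the cost of a shortest path, and $\mathrm{dist}_2(u,v)$ for the least total cost of two link disjoint paths. For $S\subseteq V$, let $\delta(S)$ be the set of links with exactly one end in $S$. Let $\rho(S)$ be the total volume of the demands with exactly one end in $S$.

### 2.1. Comparing the Costs

The Non-Failure cost and the cost of Dedicated (1+1) Protection are

$$\mathrm{NF}=\sum_k\rho_k\,\mathrm{dist}(o_k,d_k),\qquad \mathrm{DP}=\sum_k\rho_k\,\mathrm{dist}_2(o_k,d_k).$$

The other methods buy a capacity $\theta_a$ on each arc $a$. With $\theta_e$ denoting the sum over the two arcs of $e$, they minimize $c\cdot\theta=\sum_e c_e\theta_e$.

**FIPP:** Each demand is given a primary path and a link disjoint backup path. For each link $f$ and each arc $a$ outside $f$, the capacity $\theta_a$ must hold all primary flow on $a$, plus the backup flow on $a$ of the pairs whose primary path uses $f$. In the relaxation $\mathrm{FIPP}_{\mathrm{LP}}$ of [15], a demand may be divided among several path pairs.

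**CR:** For each link $f$, all demands must be fractionally routable within $\theta$ without using $f$.

We use the same names for the optimal costs. The definitions give

$$\mathrm{NF}\le \mathrm{CR}\le \mathrm{FIPP}_{\mathrm{LP}}\le \mathrm{FIPP}\le \mathrm{DP}.$$

Every $\theta$ that is feasible for CR satisfies the cut inequalities

$$\theta(\delta(S)\setminus\{f\})\ge\rho(S)\qquad\forall\, S\subseteq V,\ f\in\delta(S). \tag{1}$$

### 2.2. Different Demand Matrices

**2.2.1. Hub Demands.** There is a node $z$ which is the origin or the destination of every demand. The volumes are arbitrary.

**2.2.2. Gravity Demands.** There are non-negative node weights $\alpha$ and $\beta$ such that the volume between distinct nodes $u$ and $v$, summed over both directions, is $\alpha_u\beta_v+\alpha_v\beta_u$. The demands are *symmetric* if $\alpha=\beta$, and *uniform* if in addition the weights are constant. The division between the two directions is arbitrary, so one unit demand for each node pair is a uniform instance.

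**2.2.3. Arbitrary Demands.** Consider an ordered partition $V_1,\dots,V_r$ of $V$. A demand is *separated* if its ends lie in different classes. The *width* of the partition is $\max_{i<r}\rho(V_1\cup\dots\cup V_i)$. We define the *ring number*

$$R=\max\ \frac{\text{total volume of separated demands}}{\text{width}},$$

where the maximum is over the ordered partitions that separate some demand. We have $R\ge1$, and $R$ depends on neither the links nor the costs.

### 2.3. Related Approaches

Brightwell et al. [5] study resilient capacity for a single demand. In that case two disjoint paths are known to be within a factor of 2 of the cheapest reservation. With many demands the same capacity can serve different failures, so the single demand bounds cannot be added.

Chekuri et al. [6] give constant-factor approximations for backup networks. Their method restores traffic locally around the failed link and shares the backup capacity. It gives no bound on the cost of dedicated end-to-end paths.

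A 1+1 routing is also known as a 2-route flow. Chekuri and Khanna [7] and Barman and Chawla [3] study the corresponding cut problems, and [3] obtains a factor logarithmic in the number of terminals for a single source. Guruganesh et al. [10] obtain $O(\log |K|\log\log |K|)$ for general pairs. These results concern the removal of links rather than the cost of meeting given demands, and their factors grow with the instance.

We borrow two techniques. The labeling order in Section 3.2 is that of Suurballe and Tarjan [17], who compute cheapest disjoint pairs from one node to all others. We extract a packing of cuts from it, and start it from a whole subtree. The pricing of links by their cycles in a low-stretch spanning tree, used in Section 5, is due to Gupta et al. [9].

## 3. DISJOINT PATHS AND CUT PACKINGS

In this section we bound the excess $\mathrm{dist}_2-2\,\mathrm{dist}$ by a combination of the inequalities (1). Section 3.1 treats one node pair. Section 3.2 treats all pairs with a common end simultaneously, and Section 3.3 applies this to hub demands.

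Fix a node $z$. The reduced cost of an arc $a=(p,q)$ of link $e$ is

$$\bar c_a=c_e+\mathrm{dist}(z,p)-\mathrm{dist}(z,q)\ge0 .$$

The reduced costs of the two arcs of $e$ sum to $2c_e$. A path $Q$ from $z$ to $u$ has $\bar c(Q)=c(Q)-\mathrm{dist}(z,u)$.

### 3.1. Tolls on a Shortest Path

Let $P$ be a shortest path between $z$ and $u$. In set operations we regard paths as sets of links. A *toll* is a non-negative vector $\pi$ on the links of $P$ such that $P$ is still a shortest path for the costs $c+\pi$. Equivalently,

$$\pi(P\setminus Q)\le c(Q)-c(P)\quad\text{for every path } Q \text{ between } z \text{ and } u. \tag{2}$$

Lowering the entries of a toll gives another toll. For $I\subseteq P$, let $m_P(I)$ be the maximum of $\pi(I)$ over all tolls. It is finite because $G$ has no bridge. It is monotone in $I$, and it does not depend on which end of $P$ is called $z$.

We first record a standard consequence of minimum cost flow duality, familiar also from path auctions [12]. Form the residual graph of $P$, as in [16]. That is, delete the arcs of $P$ directed away from $z$, give their opposite arcs cost $0$, and give all other arcs cost $\bar c$. Let $\phi(v)$ be the distance from $z$ to $v$ in this graph. It is finite, since every cut either contains a link outside $P$ or is crossed by $P$ in both directions.

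Augmenting $P$ along a shortest residual path gives two link disjoint paths of total reduced cost at most $\phi(u)$. Hence $\mathrm{dist}_2(z,u)\le 2c(P)+\phi(u)$.

For each deleted arc $(p,q)$, with link $f$, put $\pi_f=\phi(q)-\phi(p)$. This is non-negative because of the opposite arc, and $\pi(P)=\phi(u)$. Every other arc $a=(p,q)$ has $\phi(q)-\phi(p)\le\bar c_a$. Summing along a path $Q$ from $z$ to $u$ gives $\phi(u)\le \bar c(Q)+\pi(P\cap Q)$, which is (2). So $\pi$ is a toll, and we have shown:

**Lemma 1.** *For every shortest path $P$ between $z$ and $u$, we have $\mathrm{dist}_2(z,u)\le 2\,\mathrm{dist}(z,u)+m_P(P)$.*

### 3.2. A Labeling Algorithm for Packing Cuts

Let $T$ be a shortest path tree rooted at $z$. Let the *core* $C$ be a node set that contains $z$ and the parent of each of its other nodes. If $S\subseteq V\setminus C$ induces a subtree of $T$, let $f_S$ be the tree link from the top node of $S$ to its parent. We say that $S$ *charges* the arcs that enter $S$ and do not belong to $f_S$.

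The following algorithm computes a label $t(v)$ for each node and a weight $y_S$ for each such set.

1. At time $0$, give label $0$ to the nodes of $C$, and set all $y_S=0$.
2. The *active* sets are the components of $T$ after removal of the labeled nodes. Increase $y_S$ at unit rate for every active set.
3. As soon as an arc $a$ charged by an active set satisfies $\sum_{S\text{ charges }a}y_S=\bar c_a$, label its head with the current time. Ties are handled one node at a time. Return to Step 2 if unlabeled nodes remain.

Every active set charges some arc, since $G$ has no bridge. Hence the algorithm terminates, and

$$\sum_{S\text{ charges }a}y_S\le\bar c_a\quad\forall\,a,\qquad\qquad \sum_{S\ni v}y_S=t(v)\quad\forall\,v. \tag{3}$$

Adding the first inequality over the two arcs of a link $e$ gives

$$\sum_{S:\ e\in\delta(S)\setminus\{f_S\}}y_S\le 2c_e. \tag{4}$$

We multiply (4) by the optimal CR capacities, sum over $e$, and apply (1). The result is

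$$\sum_S y_S\,\rho(S)\le 2\,\mathrm{CR}. \tag{5}$$

We also need a recursion for the labels. A downward arc of $T$ is never charged. Any other arc $a=(p,q)$ is charged by an active set exactly while $q$ is unlabeled and the tree path between $p$ and $q$ contains a labeled node. So if $a$ causes $q$ to be labeled, then

$$t(q)=t(v)+\bar c_a, \tag{6}$$

where $v$ is the node on that tree path that was labeled first.

Now fix a node $u\ne z$. Let $P$ be its tree path from $z$, and let $I$ consist of the links of $P$ whose lower end is outside $C$. Define

$$\pi^u_f=\sum_{S\ni u,\ f_S=f}y_S .$$

This vector is supported on $I$, and $\pi^u(I)=t(u)$. We show that it is a toll, and that no toll puts more weight on $I$.

A path $Q$ from $z$ to $u$ must enter every set $S\ni u$. If $f_S\notin Q$, it does so by an arc that $S$ charges. By (3),

$$\pi^u(P\setminus Q)=\sum_{S\ni u,\ f_S\notin Q}y_S\le\bar c(Q)=c(Q)-c(P), \tag{7}$$

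so $\pi^u$ is a toll.

Next, let $\pi^*$ be a toll supported on $I$ with $\pi^*(I)=m_P(I)$. Let $\psi(v)$ be the increase in the distance from $z$ to $v$ when $\pi^*$ is added to the costs. Tree paths to core nodes avoid $I$, so $\psi=0$ on $C$. Since $P$ remains a shortest path, $\psi$ is nondecreasing along $P$, and $\psi(u)=m_P(I)$. Moreover,

$$\psi(q)\le\psi(p)+\bar c_a \tag{8}$$

for every arc $a=(p,q)$ other than the downward arcs of $P$. For links outside $P$ this is the triangle inequality, and for upward arcs of $P$ it follows from monotonicity.

A path in $T$ that leads away from $u$ uses only upward arcs of $P$ and downward arcs outside $P$. The latter have reduced cost zero. Thus $\psi$ never increases as we move away from $u$ in $T$. If $v$ lies on the tree path between $p$ and $q$, then at least one of $p,q$ is reached from $v$ by moving away from $u$. Therefore

$$\psi(v)\ge\min\{\psi(p),\psi(q)\}. \tag{9}$$

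We claim that $t\ge\psi$ at every node, and use induction on the labeling order. The claim holds on $C$. For any other node $q$, relations (6), (9) and (8) give

$$t(q)=t(v)+\bar c_a\ge\psi(v)+\bar c_a\ge\min\{\psi(p),\psi(q)\}+\bar c_a\ge\psi(q).$$

In particular $\pi^u(I)=t(u)\ge m_P(I)$. We summarize:

**Lemma 2.** *For every root $z$, shortest path tree $T$ and core $C$, the weights $y_S$ satisfy (4) and (5). For every node $u\ne z$, with $P$ and $I$ as above, $\pi^u$ is a toll supported on $I$, and $\pi^u(I)=m_P(I)$.*

### 3.3. Hub Demands

Let $z$ be the hub, and let $u_k$ be the other end of demand $k$. We take $C=\{z\}$. Lemmas 1 and 2 give

$$\mathrm{DP}-2\,\mathrm{NF}\le\sum_k\rho_k\sum_{S\ni u_k}y_S=\sum_S y_S\,\rho(S). \tag{10}$$

By (5), the right-hand side is at most $2\,\mathrm{CR}$.

A better bound holds against FIPP. Take an optimal solution of $\mathrm{FIPP}_{\mathrm{LP}}$ and write $\theta=w+\sigma$, where $w$ is the primary flow and $\sigma\ge0$ is the spare capacity. For each set $S$ we divide the volume $\rho(S)$ in two parts.

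The first part belongs to path pairs whose primary path uses $f_S$. Their backup paths cross $\delta(S)\setminus\{f_S\}$ and are activated by the same failure. This part is therefore at most $\sigma(\delta(S)\setminus\{f_S\})$. By (4), these parts contribute at most $2c\cdot\sigma$ to (10).

The second part belongs to pairs whose primary path avoids $f_S$. By (7), a unit of flow with primary path $Q$ contributes at most $c(Q)-\mathrm{dist}(z,u_k)$ in this way. The total is at most $c\cdot w-\mathrm{NF}$.

It follows that $\mathrm{DP}\le \mathrm{NF}+c\cdot w+2c\cdot\sigma\le 2c\cdot\theta$. This proves:

**Theorem 1.** *For hub demands on any network,*

$$\mathrm{DP}\le 2\,\mathrm{NF}+2\,\mathrm{CR}\le 4\,\mathrm{CR}\qquad\text{and}\qquad \mathrm{DP}\le 2\,\mathrm{FIPP}_{\mathrm{LP}}.$$

## 4. UNIFORM AND GRAVITY DEMANDS

Gravity demands are a sum of $n$ hub instances, so it is natural to average (5) over the roots. This alone is not enough. A set that contains nearly all nodes counts for nearly all demands of the root, but it separates little volume. We use cores to exclude large sets, and recover the missing tolls from the opposite end of each path.

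### 4.1. Viewing a Path from Both Ends

After scaling the volumes, we may assume that $\alpha$ and $\beta$ are probability distributions. The values NF, DP and CR are continuous in $c$. We may therefore also assume that all costs are positive and all shortest paths are unique.

Let $\nu(S)=\min\{\alpha(S),\beta(S)\}$. We have

$$\rho(S)=\alpha(S)(1-\beta(S))+\beta(S)(1-\alpha(S)).$$

One of the two terms equals $\max\{\alpha(S),\beta(S)\}(1-\nu(S))$, and both do if $\alpha=\beta$. Put $B=\mathrm{CR}$ in the symmetric case and $B=2\,\mathrm{CR}$ otherwise. By (5), every packing of Lemma 2 satisfies

$$\sum_S y_S\max\{\alpha(S),\beta(S)\}\,(1-\nu(S))\le B. \tag{11}$$

Draw $u$ from $\alpha$ and $z$ from $\beta$ independently. Let $P$ be the shortest path between them, which is empty if $u=z$. By Lemma 1,

$$\mathrm{DP}-2\,\mathrm{NF}\le \mathbb E[m_P(P)]. \tag{12}$$

For $f\in P$, let $U_f$ be the set of nodes whose shortest path to $z$ uses $f$. Let $Z_f$ be the set of nodes whose shortest path to $u$ uses $f$. Write $f=pq$, with $p$ on the side of $u$. The nodes of $U_f$ are strictly closer to $p$ than to $q$, and the opposite holds for $Z_f$. The two sets are thus disjoint, and the numbers $x_f=\nu(U_f)$ and $x'_f=\nu(Z_f)$ satisfy

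$$x_f+x'_f\le1. \tag{13}$$

For $0\le\tau\le1$ define

$$M(\tau)=m_P(\{f: x_f\le\tau\}),\qquad M'(\tau)=m_P(\{f: x'_f\le\tau\}),$$

and let $H(\tau)=\frac12\mathbb E[M(\tau)+M'(\tau)]$. The right-hand side of (12) is $H(1)$.

### 4.2. One Inequality for Each Core

Fix $\tau$ and $z$. Let the core consist of $z$ and the nodes whose subtree in the shortest path tree of $z$ has $\nu$-value greater than $\tau$. This is a valid core because $\nu$ is monotone. For each $u$, Lemma 2 gives a toll $\pi^u$ of total weight $M(\tau)$, supported on the links with $x_f\le\tau$.

A set $S$ with $f_S=f$ is contained in $U_f$, so $1-\nu(S)\ge1-x_f$. By (11),

$$\sum_u\alpha_u\sum_f\pi^u_f(1-x_f)\le\sum_S y_S\,\alpha(S)(1-\nu(S))\le B.$$

The inner sum on the left equals

$$M(\tau)-\int_0^\tau\pi^u(\{f:x_f>s\})\,ds .$$

The integrand is at most the total weight $M(\tau)$. It is also at most $M'(1-s)$, because $\pi^u$ is a toll and $x_f>s$ implies $x'_f\le1-s$ by (13). Averaging over $z$ yields

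$$\mathbb E\Big[M(\tau)-\int_0^\tau\min\{M(\tau),M'(1-s)\}\,ds\Big]\le B.$$

Using $u$ as the root gives the same inequality with $M$ and $M'$ exchanged. We average the two. An average of minima is at most the minimum of the averages, so

$$H(\tau)\le B+\int_0^\tau\min\{H(\tau),H(1-s)\}\,ds\qquad\forall\,\tau\in[0,1]. \tag{14}$$

### 4.3. Combining the Inequalities

Taking the first term of the minimum in (14) gives $(1-\tau)H(\tau)\le B$ for all $\tau$. From now on let $\frac12\le\tau\le1$. Applied at $1-\tau$, this bound reads

$$\tau H(1-\tau)\le B. \tag{15}$$

In (14) we may also take the first term for $s\le1-\tau$ and the second term for $s>1-\tau$. This gives

$$\tau H(\tau)\le J(\tau),\qquad\text{where } J(\tau)=B+\int_{1-\tau}^{\tau}H(s)\,ds. \tag{16}$$

Since $H$ is a step function, $J$ is continuous and piecewise linear. By (15) and (16), outside its breakpoints we have

$$\frac{dJ}{d\tau}=H(\tau)+H(1-\tau)\le\frac{J(\tau)+B}{\tau}.$$

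Hence $(J(\tau)+B)/\tau$ is nonincreasing on $[\frac12,1]$. Its value at $\frac12$ is $4B$, so $H(1)\le J(1)\le3B$. Together with (12), this establishes our main result:

**Theorem 2.** *For symmetric gravity demands, and in particular for uniform demands, every network satisfies*

$$\mathrm{FIPP}\le\mathrm{DP}\le2\,\mathrm{NF}+3\,\mathrm{CR}\le5\,\mathrm{CR}.$$

*For general gravity demands, $\mathrm{DP}\le2\,\mathrm{NF}+6\,\mathrm{CR}\le8\,\mathrm{CR}$.*

The costs DP and NF are additive in the demands, and CR is monotone. A sum of $j$ gravity matrices therefore satisfies $\mathrm{DP}\le(2+6j)\,\mathrm{CR}$, whatever the size of the network.

## 5. ARBITRARY DEMANDS

We now bound the saving in terms of the ring number. We first reduce the problem to covering paths in a tree. We then show that all but two of the cycles used by each unit of demand can be paid for directly, and that $R$ controls the cost of the remaining two.

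### 5.1. Reduction to a Spanning Tree

Let $\lambda_n$ be the least number with the following property. Every connected graph with $n$ nodes and positive costs has a random spanning tree $T$ with $\mathbb E[\mathrm{dist}_T(p,q)]\le\lambda_n\mathrm{dist}(p,q)$ for all $p,q$. The theorem of Abraham and Neiman [1], with the minimax argument of [2], gives $\lambda_n=O(\log n\log\log n)$. A recent preprint [11] announces $\lambda_n=O(\log n)$.

By continuity we assume positive costs. Let $\theta$ be optimal for CR. Given a spanning tree $T$, the *price* $\hat c_e$ of a link $e\notin T$ is the cost of the cycle that it closes in $T$. By averaging, we can fix $T$ such that

$$\Gamma=\sum_{e\notin T}\theta_e\hat c_e\le(1+\lambda_n)\,\mathrm{CR}. \tag{17}$$

Root $T$ anywhere. For a tree link $f$, let $T_f$ be the set of nodes below it, and put $\omega_f=\rho(T_f)$. This is the volume of the demands whose tree path uses $f$. The links whose cycles contain $f$ are those of $\delta(T_f)\setminus\{f\}$. By (1), their total capacity is at least $\omega_f$.

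If $\omega_f>0$, let $b_f$ be the least number such that the links of $\delta(T_f)\setminus\{f\}$ with price at most $b_f$ have total capacity at least $\omega_f/2$. For demand $k$, let $b(k)$ be the largest $b_f$ on its tree path.

### 5.2. Assigning Cycles to Demands

Cut the tree path of each demand $k$ at its highest node into at most two upward paths. We call them *legs*, and give each the volume $\rho_k$. In the same way, cut the tree path between the ends of each link $e\notin T$ into at most two *covers*. Each of these has capacity $2\theta_e$ and price $\hat c_e$.

We process the tree links from the leaves upward. At link $f$ we assign the volume of the legs through $f$ to covers through $f$, dividing it into portions where necessary.

- A portion keeps the cover it had on the preceding link of its leg, if that cover contains $f$. This respects the capacities, since each cover keeps only part of what it held on its own preceding link.
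- All other portions are placed in free capacity on covers through $f$ of price at most $b_f$. There is enough room, since these covers have total capacity at least $\omega_f$, and the legs through $f$ have total volume $\omega_f$.

Let each portion pay, per unit of volume, the price of every cover it receives. Except for its last cover, a portion stays on a cover up to the top link of that cover. At that link a cover of $e$ holds volume at most $2\theta_e$. These payments therefore total at most $4\Gamma$. The last cover of a portion of demand $k$ has price at most $b(k)$, so the remaining payments total at most $2\sum_k\rho_kb(k)$.

On each leg, select a portion that pays the least per unit. The cycles belonging to the selected covers of demand $k$ contain its whole tree path. Their union is connected and has no bridge, so it contains two link disjoint paths between $o_k$ and $d_k$. Its cost is at most the sum of the prices. Consequently,

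$$\mathrm{DP}\le4\Gamma+2\sum_k\rho_k\,b(k). \tag{18}$$

### 5.3. Using the Ring Number

For $s\ge0$, let $X_s$ be the set of tree links with $\omega_f>0$ and $b_f>s$. Let $\Theta(s)$ be the total capacity of the links outside $T$ with price greater than $s$. For $f\in X_s$, such links provide capacity at least $\omega_f/2$ in $\delta(T_f)$.

Suppose that $X_s$ is nonempty. Order the components of $T-X_s$ so that each comes after all those below it. Every proper prefix of this order is a disjoint union of sets $T_f$ with $f\in X_s$. A link leaves at most two of these sets, so their values $\omega_f$ sum to at most $4\Theta(s)$. The partition thus has width at most $4\Theta(s)$.

The separated demands are exactly those with $b(k)>s$. By the definition of $R$, their volume is at most $4R\,\Theta(s)$. This also holds if $X_s$ is empty. Integration over $s$ gives $\sum_k\rho_kb(k)\le4R\,\Gamma$. With (17) and (18) we arrive at:

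**Theorem 3.** *For demands with ring number $R$ on any network with $n$ nodes,*

$$\mathrm{DP}\le(4+8R)(1+\lambda_n)\,\mathrm{CR}=O(R\log n\log\log n)\cdot\mathrm{CR}.$$

## 6. WORST-CASE NETWORKS

In this section we construct the networks behind the lower bounds in Table 1.

### 6.1. Hub and Uniform Demands

Let $g\ge2$. Join two nodes by $g$ links of cost 1, and take $g-1$ unit demands in the same direction. Each demand can have its own primary link, with the last link as a common backup. Thus $\mathrm{FIPP}\le g$, while $\mathrm{DP}=2(g-1)$.

Next take the complete graph on $n\ge3$ nodes, with unit costs and one unit demand per pair. Then $\mathrm{DP}=3\binom n2$. With direct primary paths, a failure affects one demand. One spare unit on each arc of a Hamiltonian cycle, in both directions, is then enough, so $\mathrm{FIPP}\le\binom n2+2n$.

For the comparison with CR we use a *block* with nodes $z,v_1,\dots,v_g,h_1,\dots,h_g$. Each $v_i$ is joined to $z$ at cost 0 and to $h_1$ at cost 1. Each $h_j$ with $j\ge2$ is joined to $h_1$ by two links of cost 0. Every node $u\ne z$ has $\mathrm{dist}_2(u,z)=2$.

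Let each of these $2g$ nodes send one unit to $z$ and receive one unit from $z$. Then $\mathrm{DP}=8g$. We claim that capacity $\gamma=(g+1)/(g-1)$ on each arc of cost 1 suffices for CR, with unlimited capacity on the free arcs.

If $zv_i$ fails, $v_i$ sends its unit to $h_1$, and the $g+1$ units there are spread evenly over the other $g-1$ nodes $v_j$. If $h_1v_i$ fails, only $g$ units have to be spread in this way. Other failures are harmless, and traffic from $z$ follows the reverse routes. Hence $\mathrm{CR}\le2g\gamma$, and $\mathrm{DP}/\mathrm{CR}\ge 4/\gamma$.

For uniform demands, identify the nodes $z$ of $g$ blocks. There are then $2g^2+1$ nodes. Take one unit demand per pair, directed so that each node sends $g^2$ units and receives $g^2$ units. Routing everything through $z$ as above gives $\mathrm{CR}\le2g^4\gamma$. There are $2g^3(g-1)$ pairs of nodes other than $z$ in different blocks, and each has $\mathrm{dist}_2=4$. So $\mathrm{DP}\ge8g^3(g-1)$.

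Finally, restrict a solution of $\mathrm{FIPP}_{\mathrm{LP}}$ for these pairs to one block. All their paths pass through $z$, so the restriction is a feasible solution of a hub instance. Applying Theorem 1 in each block gives $\mathrm{FIPP}_{\mathrm{LP}}\ge4g^3(g-1)$. Letting $g$ and $n$ grow, we obtain:

**Theorem 4.** *For hub demands, the factors 4 and 2 in Theorem 1 are best possible, the latter even for nonbifurcated FIPP. For uniform demands, the suprema of $\mathrm{DP}/\mathrm{CR}$, $\mathrm{DP}/\mathrm{FIPP}$ and $\mathrm{FIPP}_{\mathrm{LP}}/\mathrm{CR}$ are at least 4, 3 and 2, respectively.*

The ratio $\mathrm{FIPP}_{\mathrm{LP}}/\mathrm{CR}$ is close to 1 on the test networks of [15]. For uniform demands its worst case thus lies between 2 and 5.

### 6.2. Rings

Given any demands, let $V_1,\dots,V_r$ be an ordered partition that attains $R$, and let $W$ be its width. Choose a node $v_i$ in each class $V_i$. Form a ring from links $v_iv_{i+1}$ of cost 0 and one link $v_rv_1$ of cost 1. Attach every other node of $V_i$ to $v_i$ by two links of cost 0.

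Exactly the separated demands need the expensive link, so $\mathrm{DP}=RW$. For FIPP we use that link only on the backup paths of these demands. The failure of $v_iv_{i+1}$ affects volume at most $W$. The failure of a link inside $V_i$ affects separated demands of volume at most $2W$, since each of them crosses one of the prefix cuts next to $V_i$. Capacity $2W$ on both expensive arcs is enough, so $\mathrm{FIPP}\le4W$.

### 6.3. Subdivided Expanders

There is a constant $\eta>0$ for which arbitrarily large 6-regular graphs exist with $n_0$ nodes, girth $\Omega(\log n_0)$, and $|\delta(S)|\ge\eta\min\{|S|,n_0-|S|\}$ for all $S$ [13]. Given $\ell\ge1$, take such a graph with $n_0\ge\ell$ and replace each link by a path of $\ell$ links. The new graph has $L=3\ell n_0$ links and $n\le 3n_0^2$ nodes. Give each link cost 1 and one unit demand between its ends.

With direct primary paths, one spare unit on every arc is enough, so $\mathrm{FIPP}\le3L$. Two disjoint paths contain a cycle, so $\mathrm{DP}=\Omega(L\,\ell\log n)$.

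It remains to show that $R=\Theta(\ell)$. For $\ell\ge2$, list the inner nodes of one subdivided link in order, as singleton classes, followed by one class for all other nodes. This shows $R\ge\ell/2$.

Conversely, consider an ordered partition of width $W$. Let $V_i$ be a class with the most original nodes, and let $N$ be the number of original nodes outside $V_i$. Some prefix cut has at least $N/4$ original nodes on each side. If $V_i$ holds at least half of the original nodes, a cut next to $V_i$ will do. Otherwise we take the first prefix with at least $n_0/4$ of them. Hence $W\ge\eta N/4$.

A subdivided link that contains a separated demand either has an end outside $V_i$ or contains a link of $\delta(V_i)$. There are at most $6N+2W=O(W)$ such subdivided links. The separated volume is therefore $O(\ell W)$. The last two constructions give:

**Theorem 5.** *For every set of demands there is a network on the same nodes with $\mathrm{DP}/\mathrm{FIPP}\ge R/4$. Moreover, for every $\ell\ge1$ there are arbitrarily large instances with $R=\Theta(\ell)$ and $\mathrm{DP}/\mathrm{FIPP}=\Omega(R\log n)$.*

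Since $\mathrm{CR}\le\mathrm{FIPP}$, both bounds also hold for $\mathrm{DP}/\mathrm{CR}$. With the value of $\lambda_n$ announced in [11], Theorem 3 is thus best possible up to a constant factor.

## 7. FUTURE RESEARCH

We have not determined the exact factors for uniform demands. Against CR the factor lies in $[4,5]$, and against FIPP in $[3,5]$.

The value 4 cannot be obtained by extending the inequality $\mathrm{DP}\le2\,\mathrm{NF}+2\,\mathrm{CR}$, because that inequality is false for uniform demands. Take a path of cost 0 on the nodes $1,\dots,7g$. Add links of cost 1 from $1$ to $6g$ and from $g+1$ to $7g$, and let each pair exchange half a unit in each direction. A cut of the path separates volume at most $49g^2/4$, and at most $6g^2$ if only one of the added links crosses it. So $\mathrm{NF}=0$ and $\mathrm{CR}\le49g^2/4$, whereas $\mathrm{DP}=\binom{7g}{2}+g^2$ exceeds $49g^2/2$ for $g\ge4$.

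A second direction is to allow node failures or several simultaneous link failures. Bilò et al. [4] extend the algorithm of [17] to more than two paths. We do not know whether their algorithm yields a cut packing like that of Lemma 2.

The assumption of equal costs in both directions cannot simply be dropped. Take links $zh$, $zv_i$ and $hv_i$ for $i=1,\dots,g$, and a unit demand from $z$ to each $v_i$. If the arcs entering $h$ cost 1 and all others cost 0, then $\mathrm{DP}=g$ and $\mathrm{FIPP}=1$, although these are hub demands.

## 8. CONCLUSION

We have studied how much shared protection can save over 1+1 protection for single link failures and symmetric linear costs. The ring number of the demand matrix determines the largest possible saving up to a factor $O(\log n\log\log n)$. For hub and gravity demands the saving is bounded by a constant on every network. In particular, with uniform demands no rerouting method is more than 5 times cheaper than a cheapest pair of disjoint paths for each demand. Experiments intended to show the full potential of sharing should therefore vary the demand matrix as well as the network.
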